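# Breaking the factor two in the degree of minimum cost $k$-trails

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning hierarchy of a graph $G$ is a homomorphism from a tree to $G$ that reaches every vertex. It is a $k$-trail if the tree has maximum degree at most $k$ and no edge of $G$ is used twice. Singh and Zenklusen showed how to compute a $(2k-1)$-trail that costs no more than the cheapest $k$-trail. Molnár, Newman and Sebő conjectured that $2k-2$ can be reached for nonnegative costs and all $k\ge3$. We prove that there is an absolute constant $\delta>0$ for which degree $(2-\delta)k$ can be reached in deterministic polynomial time. This holds in loopless multigraphs with arbitrary integer costs, with no loss in cost. The conjecture follows in these graphs for all sufficiently large $k$. The natural linear relaxation cannot give such a result. We strengthen it with valid inequalities, which are found by an ascending auction on a matroid.

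*Keywords:* Degree-Constrained Spanning Problem, Spanning Hierarchy, $k$-trail, Matroid, Valid Inequalities, DCMSH.

## 1. Introduction

In an optical network, a node can split an incoming signal into only a limited number of copies, but the signal may visit the node several times. A broadcast route is therefore a bounded degree tree mapped into the network, called a *hierarchy*. Finding the cheapest one is the Degree Constrained Minimum Spanning Hierarchy (DCMSH) problem of Merabet, Molnár and Durand [1]. When links have limited capacity, each available channel is an edge that can be used once. The route is then a *$k$-trail* [3], where $k$ is the degree bound. The DCMSH problem is the special case in which every link has $2|V|$ parallel channels, by the occurrence bounds of [1, Section 4].

For spanning trees, one extra unit of degree is enough to reach the optimal cost in polynomial time [4]. The paper [1] closes by asking for a result of this kind for hierarchies. The difficulty is that a second visit doubles the capacity of a vertex. A linear program can buy almost all of this visit, and rounding the purchase down costs a factor two in the degree. We show that this factor can be avoided, even with link capacities and arbitrary costs.

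**Theorem 1.1.** *There are an absolute constant $\delta>0$ and a deterministic polynomial time algorithm with the following property. Given a loopless multigraph $G=(V,E)$, costs $c:E\to\mathbb Z$ and an integer $k\ge2$, it either reports correctly that $G$ has no $k$-trail, or returns a $\lfloor(2-\delta)k\rfloor$-trail of $G$ whose cost is at most that of every $k$-trail.*

Our $\delta$ is very small and we do not optimize it.

Section 2 reviews earlier results. Section 3 reduces the theorem to a rounding statement, and Section 4 collects the matroid properties that we need. The algorithm is described in Section 5 and analysed in Section 6. Section 7 lists the remaining questions.

## 2. Previous works

Goemans [5] obtained spanning trees of at most optimal cost and degree $k+2$, and Singh and Lau [4] improved this to $k+1$. For the DCMSH problem, a $k/(k-1)$-approximation with no degree violation is given in [2]. With link capacities, even feasibility is NP-complete [3].

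The closest work is that of Singh and Zenklusen [3]. We use three of their results.

* Given a set of edges, one can decide in polynomial time whether it is the edge set of a $k$-trail, and construct the trail (Theorem 1.2).
* If $G$ has a $k$-trail, then it has a $(k+1)$-trail that uses all its edges (Theorem 1.4).
* Theorem 1.1 holds with $2k-1$ in place of $\lfloor(2-\delta)k\rfloor$ (Theorem 1.5).

They also record the conjecture of Molnár, Newman and Sebő that $2k-2$ is attainable for nonnegative costs and all $k\ge3$. To our knowledge, no improvement on $2k-1$ has been published. Theorem 1.1 gives the conjectured bound for every $k\ge2/\delta$.

Several ideas below come from elsewhere. The matroid description of trails is a variant of the one in [3] and is related to the detachments of Nash-Williams [8]. Könemann and Ravi [6] control degrees with Lagrangian multipliers. Ascending prices for substitutes go back to Kelso and Crawford [12], and rounding inside the ellipsoid method appears in Carr et al. [13].

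A vertex of degree close to $2k$ must either gain one visit or lose many edges. This resembles the choice between one large gift and many small ones in the matroid Santa Claus problems of [9, 10], which are solved by local search in the style of Haxell [11]. Our valid inequality is close in spirit to the infeasibility certificate of [10]. Here, however, the cost must be preserved exactly, every edge loads two vertices, and both kinds of gifts come from the same matroid.

## 3. Problem formulation

### 3.1. Hierarchies and trails

Graphs have at least two vertices and no loops. We write $E(v)$ for the edges at $v$, $E[X]$ for the edges inside $X$, $x(S)=\sum_{i\in S}x_i$, and $(x)_+=\max(x,0)$.

**Definition 3.1.** A *$k$-trail* of $G$ is a tree $Q$ of maximum degree at most $k$, together with a homomorphism from $Q$ to $G$ that is onto on vertices and injective on edges. We denote by $U\subseteq E$ the set of edges used, and by $n_v$ the number of occurrences of $v$. The cost of the trail is $c(U)$.

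**Lemma 3.2** (see [3, 8]). *A set $U\subseteq E$ and an integer vector $n$ come from a $k$-trail if and only if $|U\cap E(v)|\le kn_v$ for all $v$ and*
$$|U|=n(V)-1,\qquad |U\cap E[X]|\le n(X)-1\quad(\emptyset\ne X\subseteq V).\tag{1}$$
*The trail can be built in polynomial time. Moreover, (1) implies that for all $x\in\mathbb R_{\ge0}^V$,*
$$\sum_{uv\in U}\min(x_u,x_v)\le\sum_v n_vx_v.\tag{2}$$

*Proof.* The conditions are necessary because the occurrences of $X$ induce a forest.

Conversely, fix a root $r$. By (1) and Hall's theorem, $U$ has an orientation with in-degree $n_r-1$ at $r$ and $n_v$ at every other $v$. Charging each arc to its head gives (2). Every nonempty set avoiding $r$ is entered by an arc, so there is a spanning arborescence. For each remaining arc $(u,v)$, attach a new occurrence of $v$ to the first occurrence of $u$.

If two occurrences of a vertex differ in degree by at least two, move an edge from the larger to the smaller, avoiding the path between them. This decreases the sum of the squared degrees. When no such move remains, all degrees are at most $k$. ∎

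### 3.2. The linear relaxation

A $k$-trail is represented by the point $(y,m,q)$, where $y$ is the indicator of $U$, $m=n$, and $q_v$ is the indicator of $n_v=1$. All these points lie in the polytope $\mathcal P$ defined by
$$0\le y\le1,\qquad y(E)=m(V)-1,\qquad y(E[X])\le m(X)-1\quad(X\neq\emptyset),$$
$$y(E(v))\le km_v,\qquad (2-m_v)_+\le q_v\le1.$$

**Proposition 3.3.** *For every $k\ge3$ there is a graph with $\mathcal P\ne\emptyset$ and no $(2k-2)$-trail.*

*Proof.* Take $K_{2,k}$ and attach $2k-3$ leaves to each of its $k$ vertices of degree two. Put $y=1$, $m_v=2-1/k$ on these $k$ vertices, $m_v=1$ elsewhere, and $q=1$. This point lies in $\mathcal P$. In a $(2k-2)$-trail, each of the $k$ vertices needs an unused edge or an extra occurrence. By (1), there are only $k-1$ of these in total. ∎

So $\mathcal P$ must be strengthened. We fix $A=1000$, then a sufficiently small constant $\kappa>0$, and then a constant $\sigma>0$ that is sufficiently small in terms of $\kappa$. **Constants hidden in $O(\cdot)$ never depend on $\kappa$ or $\sigma$.** Put
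$$\xi=\sigma^5,\qquad K=\lfloor(2-\xi)k\rfloor,\qquad t=\lfloor(2-\sigma)k\rfloor,\qquad s=\lfloor(2+\sigma/10)k\rfloor.$$

**Theorem 3.4.** *Let $k\ge\xi^{-2}$ and $c\ge0$. Given a rational point $z=(y,m,q)\in\mathcal P$, one can find in polynomial time either a $K$-trail of cost less than $c\cdot y+1$, or a linear inequality that holds for all $k$-trails and is violated by $z$.*

*Proof of Theorem 1.1 from Theorem 3.4.* Let $\delta=\xi^2$. For $k<\xi^{-2}$, the bound $2k-1$ of [3] suffices. Let $k\ge\xi^{-2}$, and suppose first that $c\ge0$.

For an integer $T$, apply the ellipsoid method [14] to the convex hull of the $k$-trails of cost at most $T$. A query point outside $\mathcal P$, or with $c\cdot y>T$, is separated directly, using submodular minimization for the set constraints. For any other point, Theorem 3.4 gives a separating inequality or a $K$-trail of cost at most $T$. On a point of the hull it must give the trail. Thus we obtain such a trail or learn that the hull is empty. Binary search on $T$ finishes this case.

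For general costs, solve the problem for $(c)_+$ and then add all missing edges of negative cost. The resulting edge set costs no more than any $k$-trail. By Theorems 1.4 and 1.2 of [3], it is the edge set of a $(K+1)$-trail that we can construct. Finally, $K+1\le(2-\delta)k$. ∎

The rest of the paper proves Theorem 3.4.

## 4. Properties of the trail matroid

Let $D=|E|+2$ and attach $D-1$ *tokens* to each vertex. The elements *inside* $X\subseteq V$ are the edges of $E[X]$ and the tokens of the vertices of $X$. Call a set of elements independent if it has at most $D|X|-1$ elements inside every nonempty $X$.

This defines a count matroid $M^*$, whose polytope is described by the same inequalities and the bounds $0$ and $1$ (see [16]). Since $\mathcal P\neq\emptyset$, the graph is connected. A set with edges $U$ and $D-n_v$ tokens at each $v$ is a base exactly when (1) holds.

**Lemma 4.1.** *Let $\Gamma$ be a circuit of $M^*$ and $e\in\Gamma$. Then $\Gamma-e$ spans all tokens of all vertices touched by $\Gamma$.*

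*Proof.* If $X$ is the set of these vertices, then $|\Gamma-e|=D|X|-1$. No independent set inside $X$ is larger. ∎

*Notations.* For weights $w$ on a matroid, $\varphi(w)$ is the minimum weight of a base, and $L_\theta$ is the set of elements of weight at most $\theta$. We use four known facts.

* **(F1)** A base is minimum if and only if it contains a basis of every $L_\theta$. For $w\ge0$ and a matroid of rank $r$, we have $\varphi(w)=\int_0^\infty(r-\operatorname{rk}L_\theta)\,d\theta$. Hence $\varphi$ is supermodular: raising the weights of a set increases $\varphi$ at least as much if weights outside the set have been raised first.
* **(F2)** A subset of a minimum base remains in some minimum base when only weights outside the subset are raised.
* **(F3)** For bases $B,B'$ and $T\subseteq B\setminus B'$, there is $T'\subseteq B'\setminus B$ such that $B-T+T'$ and $B'-T'+T$ are bases [15].
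* **(F4)** Let $\zeta$ be a point of the base polytope, and consider a family of sets in which each element appears at most twice. For any weights, one can find in polynomial time a base $B$ of weight at most that of $\zeta$, with $\lfloor\zeta(S)\rfloor-3\le|B\cap S|\le\lceil\zeta(S)\rceil+3$ for every set $S$ of the family. This is the rounding theorem of Király, Lau and Singh [7].

## 5. Rounding a point of the relaxation

A vertex with one occurrence and more than $K$ edges will try to lose edges by placing a toll on them. If it fails, we double the price of leaving it with one occurrence. The algorithm keeps two bases. The base $B$ controls the degrees, and the base $C$, whose edges lie in $B$, gives the output.

### 5.1. First step: the matroid and the initial prices

Call $v$ *critical* if $m_v<2(1+\xi)$. Put $m_v^-=1$ for critical vertices and $m_v^-=\lfloor m_v/(1+\xi)\rfloor\ge2$ for the others. Put
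$$m_v^+=\lfloor m_v\rfloor+1,\qquad b_v=\lfloor1.1\,km_v\rfloor,\qquad a_v=(2-m_v)_+,\qquad \bar a_v=a_v+\xi q_v.$$
Note that $m_v^+\le2m_v$, and that $m_v^+\le3$ for critical vertices.

Obtain $M$ from $M^*$ by contracting $D-m_v^+$ tokens and deleting $m_v^--1$ tokens at each $v$. Its bases correspond to the solutions of (1) with $m^-\le n\le m^+$. One remaining token of each critical vertex is its *key*. Keys and deleted tokens are *special*, and all other tokens are *ordinary*. The point $z$ gives a point of the base polytope of $M$, with value $y$ on the edges and $a_v$ on the key of $v$.

**Lemma 5.1.** *Suppose that a base of $M$ has at most $b_v+3$ edges at every $v$, and at most $K$ edges at every vertex whose key it contains. Then it gives a $K$-trail.*

*Proof.* If $v$ is not critical, then $m_v<1.5(1+\xi)m_v^-$, so $b_v+3\le Km_v^-$. If $v$ is critical and its key is absent, then $n_v\ge2$ and $b_v+3\le2K$. Apply Lemma 3.2. ∎

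From now on $\varphi$ refers to $M$. Weights are written as pairs (edge weights, key weights). Ordinary tokens weigh $0$ and deleted tokens weigh $\infty$. For $\lambda\in\mathbb R^V$, the vector $c+\lambda$ gives the edge $uv$ the weight $c(uv)+\lambda_u+\lambda_v$.

For nonnegative weights, the *threshold* $\rho_v$ is the least $\theta\ge0$ such that $L_\theta$ spans a special token of $v$ in $M^*$. Thresholds do not decrease when weights increase. If the key of $v$ lies in a minimum base, then $\rho_v$ is its weight. Lemma 4.1 gives the following property.

* **(T)** If all but at most one of the elements of a circuit lie in $L_\theta$, then $\rho_v\le\theta$ for every vertex $v$ that the circuit touches.

We solve two linear programs over the base polytope of $M$. The first minimizes $c$, subject to degree at most $b_v$ at each $v$ and value at most $A\bar a_v$ on the key of $v$. It is feasible because of $z$. Let $z'$ be an optimal point and $\gamma$ its cost. Let $\lambda^0,\Pi\ge0$ be optimal multipliers for the two families of constraints. Then
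$$\varphi(c+\lambda^0,\Pi)=\gamma+\lambda^0\cdot b+A\,\Pi\cdot\bar a.\tag{3}$$

Each critical vertex has a *level* $\mu_v$, initially $\varepsilon=\sigma/(k(|E|+1))$. The level determines two prices for its key:
$$\pi_v=\kappa k\mu_v,\qquad p_v=2\Pi_v+\pi_v.$$

The second program minimizes the weights $(c,p)$, subject only to the degree bounds $b$. Let $\lambda^1$ be its optimal multipliers. By (3) its value is at least $\gamma+A\,\Pi\cdot\bar a$. Therefore
$$\varphi(c+\lambda^1,p)\ge\gamma+\lambda^1\cdot b+A\,\Pi\cdot\bar a,\tag{4}$$
and this remains true as $p$ grows.

Round an optimal point of the second program by (F4). We obtain a minimum base $B$ for $(c+\lambda^1,p)$. Its degree at $v$ is at most $b_v+3$, and is at least $b_v-3$ if $\lambda_v^1>0$.

### 5.2. Second step: repairing the degrees

Write $Y=B\cap E$ and $d_v=|Y\cap E(v)|$. Each vertex has a *toll* $\lambda_v$, initially $\lambda_v^1$, and a number $\nu_v$, initially $\varepsilon$. It may also have a *target*, equal to $s$ or $t$. Targets are set in Section 5.3, where vertices also make *bids*. After $i$ repairs, the *protection* of $v$ is
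$$\ell_v=\lambda_v+\nu_v+(\text{sum of the levels at which }v\text{ has bid})+\varepsilon(1-2^{-i}).$$

Let $f=c+\lambda$. We maintain weights $w=(w_E,p)$, initially with $w_E=f$, and the invariant
$$B\text{ is minimum for }w,\qquad w=f\text{ on }E\setminus Y,\qquad f(uv)-\frac{\min(\ell_u,\ell_v)}{\xi}<w(uv)\le f(uv)\text{ on }Y.\tag{5}$$

An edge $uv\in Y$ is *exceptional at $v$* if $\ell_u/\xi>\nu_v$. Initially and at the end of each repair, we apply the following rule as long as possible: if some $v$ has at least $km_v/100$ exceptional edges, double $\nu_v$.

**A repair.** Form $M'$ from $M$ by replacing each $e=uv\in Y$ by two *halves* $e_u,e_v$ in series. A base of $M'$ corresponds to a base of $M$. It contains both halves if $e$ is kept, and exactly one half otherwise. If $e_u$ is missing, we say that *$u$ drops $e$* and pays the *penalty* $\ell_v/\xi$.

Let $w'(e_u)=f(e)-\ell_v/\xi$, and let $w'=w$ on the undivided elements. The *counted degree* $d'_v$ counts the undivided edges at $v$ and the halves $e_v$. The *allowance* of a vertex with a target is $\min(\ell_v,(\mu_v-\lambda_v)_+)$. Over the base polytope of $M'$, solve
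$$\min\ w'(\zeta)+\sum_{v\text{ with a target}}\text{allowance}_v\cdot\big(d'_v(\zeta)-\text{target}_v\big)_+\qquad\text{subject to } d'(\zeta)\le b.$$

This program is feasible. Orient $Y$ as in Lemma 3.2. Starting from $z$, give value $y_e$ to the half at the tail of each $e\in Y$ and value $1$ to the half at its head. The counted degrees are then at most $km_v+m_v^+\le b_v$.

Let $\alpha_v\in[0,\text{allowance}_v]$ and $\beta_v\ge0$ be optimal multipliers for the targets and the bounds $b$, with $\alpha_v=0$ if $v$ has no target. Put $\Delta=\alpha+\beta$. By (F4), round an optimal point to a minimum base for $w''=w'+\sum_v\Delta_vd'_v$. Then update the state as follows.

* Replace $B$ by the corresponding base of $M$, and $\lambda$ by $\lambda+\Delta$.
* Give each kept edge $e=uv$ the weight $\max(w(e),w''(e_u),w''(e_v))$.
* Give every other edge its new value of $f$.

If $\Delta_v>0$, we say that $v$ makes a *raise*. It is a *$b$-raise* if $\beta_v>0$. Otherwise it is an *$s$-raise* or a *$t$-raise*, according to the target. The initial toll counts as a $b$-raise. We denote by $\lambda_v^+$ the toll of $v$ just after its latest $b$-raise or $s$-raise.

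Let $\Omega$ be the sum of all penalties paid so far, and let
$$\Psi=c(Y)+p(B)+\lambda\cdot d,$$
where $p(B)$ is the total price of the keys in $B$.

**Lemma 5.2.** *A repair preserves (5), decreases no weight, and ends with $d\le b+3$. Moreover:*

*(a) A vertex drops an edge only if it makes a raise.*

*(b) After a $b$-, $s$- or $t$-raise, the counted degree of $v$ is at least $b_v-3$, $s-3$ or $t-3$, respectively. If $d_v$ ends above $\mathrm{target}_v+3$, then $\alpha_v$ equals the allowance.*

*(c) For every $\zeta$ in the base polytope of $M'$, the increase of $\Psi+\Omega$ is at most*
$$w'(\zeta)-w'(B)+\sum_v\Delta_v\,d'_v(\zeta),$$
*where $B$ is the old base with all its halves.*

*Proof.* Define $\tilde w$ on $M$ as $w''$, taking the heavier half for each edge of $Y$. A minimum base of $M'$ can omit only a heavier half, so the new base is minimum for $\tilde w$.

The set $I$ on which $\tilde w<w$ is contained in $Y$. By (F2), some minimum base for $\max(w,\tilde w)$ contains $I$. Passing from these weights to $\tilde w$ lowers exactly the weights of $I$. Hence every minimum base for $\tilde w$ contains $I$ and is minimum for $\max(w,\tilde w)$. Raising the dropped edges to $f$ keeps the new base minimum.

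The strict inequality in (5) holds afterwards because each $\ell_v$ grows by more than $\Delta_v$. The other parts of (5) are immediate. If $u$ drops $e$, then $e\notin I$, so $w''(e_u)\ge w(e)>w'(e_u)$. This proves (a). The degree bound and (b) follow from complementary slackness and (F4).

For (c), change the tolls first. This increases $\Psi$ by $w''(B)-w'(B)$. Then pass to the new base $B_1$. An entering element adds its $w''$-weight to $\Psi$. If $u$ drops $e$, then $\Psi$ falls by at least $w''(e_u)$ plus the penalty. So $\Psi+\Omega$ increases in total by at most $w''(B_1)-w'(B)$, and $w''(B_1)\le w''(\zeta)$. ∎

To *settle* is to perform one repair, and then to repeat while some vertex with a target has $d_v>\text{target}_v+3$ and $\lambda_v<\mu_v$.

### 5.3. Third step: the auction

Some critical vertices are *holders*. Initially there are none. Define
$$R_v(x)=\varphi(w+x\mathbf 1_{E(v)})-\varphi(w).$$
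This quantity is large when an extra toll $x$ does not take many edges away from $v$. The algorithm repeats the following round.

1. Choose a minimum base $C$ for $(w_E,\pi)$ that contains the keys of all holders and has $C\cap E\subseteq Y$. If $z$ violates inequality (7) below, return that inequality.
2. Choose $v$ whose key is in $C$ and with $d_v>K$. If there is none, return the $K$-trail given by $C$ and Lemma 5.1.
3. If $v$ is a holder, it *fails*. We call this an *eviction*.
4. Otherwise, give $v$ the target $s$, settle, and remove this target. Let $x=\mu_v/100$. The vertex $v$ fails if one of the following holds:
   * (i) $a_v<\sigma^3$ and $\lambda_v^+>\sigma^2\mu_v$;
   * (ii) $a_v<\sigma^4$ and $\nu_v>x$;
   * (iii) $a_v<\sigma^4$ and $R_v(x)\ge1.8\,kx$.
5. If $v$ has not failed, it *bids* at level $\mu_v$: it becomes a holder with target $t$, and we settle.
6. If $v$ has failed, it loses any target and holder status, and $\mu_v$ is doubled. Restore the minimality of $B$ by exchanging the key of $v$ if necessary, and settle.

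The base $C$ always exists. By (F2), the keys of the holders and of the chosen vertex stay in a common minimum base for $(w_E,\pi)$, each until its vertex fails. Every edge outside $Y$ is spanned by elements of $B$ that are no heavier. So these edges can be omitted without changing the span of any level set.

In particular, a vertex with a target has threshold $\pi_v$ for $(w_E,\pi)$. An $s$-raise or $t$-raise ends with $\lambda_v\le\mu_v$. Since thresholds never decrease,
$$\kappa k\lambda_v\le\rho_v(w_E,\pi)\le\rho_v(w)\quad\text{if the latest raise of }v\text{ is not a }b\text{-raise}.\tag{6}$$

A holder has $\ell_v\ge\mu_v$, so its allowance is $(\mu_v-\lambda_v)_+$. After each repair it therefore has $d_v\le t+3$ or $\lambda_v\ge\mu_v$. At an eviction the second case applies.

### 5.4. Valid inequalities

Suppose that the latest failure of $v$ was of type (iii). Let $x_v=\mu_v/200$ be the value of $x$ used at that failure, and put
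$$j_v=\big(R_v(x_v)-(k+6)x_v\big)_+,$$
computed with the current weights. For all other vertices put $j_v=0$. Below, $\rho=\rho(w)$, and $n^B$ is the occurrence vector of $B$.

**Proposition 5.3.** *The point $(\hat y,\hat m,\hat q)$ of every $k$-trail satisfies*
$$j\cdot\hat q\le w_E\cdot\hat y-w(Y)+\sum_v\rho_v(n_v^B-\hat m_v)+\xi\sum_{v\text{ critical}}\rho_v\hat q_v+\xi\sum_{v\text{ not critical}}\rho_vm_v^-.\tag{7}$$
*If $z$ satisfies (7), then*
$$j\cdot q+w(Y)+p(B)\le w_E\cdot y+p\cdot\bar a.\tag{8}$$

*Proof.* We work in $M^*$. Let $B^+$ be $B$ together with the contracted tokens. Fix a $k$-trail and let $O=\{o:j_o>0,\ \hat q_o=1\}$. When $o\in O$ last failed, its threshold was at least $100\kappa kx_o$. Hence $x_o\le\xi\rho_o$.

For $\theta\ge0$, let $H_o$ be the set of edges at $o$ with weight in $(\theta-x_o,\theta]$, and let $H=\bigcup_{o\in O}H_o$. By (F1),
$$R_o(x_o)=\int\big(\operatorname{rk}L_\theta-\operatorname{rk}(L_\theta\setminus H_o)\big)\,d\theta.$$

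Choose $I_o\subseteq Y\cap H_o$ that is a basis of $L_\theta$ modulo $L_\theta\setminus H_o$. Discard from each $I_o$ the edges that also lie in another $H_{o'}$. The union of what remains is independent modulo $L_\theta\setminus H$, because a circuit meeting the remainder of $I_o$ would contradict the choice of $I_o$. An edge $oo'$ is discarded only for a set of values $\theta$ of measure at most $\min(x_o,x_{o'})$. By (2),
$$\int\big(\operatorname{rk}L_\theta-\operatorname{rk}(L_\theta\setminus H)\big)\,d\theta\ \ge\ \sum_{o\in O}\big(R_o(x_o)-6x_o\big).\tag{9}$$

Define $\hat w$ by changing the token weights. The ordinary tokens of $v$ get $\rho_v$. Its special tokens get $\min(p_v,(1+\xi)\rho_v)$, where $p_v=\infty$ if $v$ is not critical. This changes $L_\theta$ in two ways.

First, the ordinary tokens with $\rho_v>\theta$ leave. By (T) they were coloops of $L_\theta$.

Second, the special tokens with $(1+\xi)\rho_v\le\theta<p_v$ enter. Such a token forms a circuit with elements of $L_{\rho_v}$. By (T), every vertex $u$ of this circuit has $\rho_u\le\rho_v$, so the circuit contains no token that has left. An edge of the circuit at $o\in O$ weighs at most $\rho_v\le\theta-\xi\rho_v\le\theta-x_o$. So the circuit also avoids $H$.

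It follows that $B^+$ is minimum for $\hat w$ and that the integrand of (9) is unchanged. Now raise each edge meeting $O$ by the largest $x_o$ among its ends in $O$. The minimum weight of a base increases by the left side of (9).

Let $B^*$ be a base representing the trail, with the key of each critical $v$ omitted when $\hat m_v\ge2$. Its weight increases by at most $k\sum_Ox_o$, since every $o\in O$ has only one occurrence. Thus
$$\sum_{o\in O}j_o\le\hat w(B^*)-\hat w(B^+).$$
Every token of $v$ in $B^+$ weighs $\rho_v$, and every special token weighs at most $(1+\xi)\rho_v$. Expanding the right side gives (7).

Finally, evaluate (7) at $z$. If $\rho_v>0$, the ordinary tokens of $v$ are coloops of $L_0$, so they lie in $B^+$. If $v$ is not critical, then $n_v^B=m_v^-$, and $v$ contributes $\rho_v((1+\xi)m_v^--m_v)\le0$. If $v$ is critical, then $n_v^B$ is $1$ or $2$ according to whether its key is in $B$. It contributes at most $p_v\bar a_v-p_v$ in the first case and at most $p_v\bar a_v$ in the second. This proves (8). ∎

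## 6. Analysis of the auction

Consider step 1 of any round. Partition the vertices into $V_b,V_s,V_t$ according to their latest raise. Let $V_e$ be the set of vertices of $V_t$ that are not holders. Each of them was evicted and has made no raise since.

Let $\mu_v^*$ be the level of the latest bid of $v$, or $0$ if there is none. A holder has $\mu_v^*=\mu_v$, and any other vertex has $\mu_v^*\le\lambda_v$. On $V_t$ we have $\lambda_v\le\mu_v^*$.

The following quantities measure the tolls and penalties:
$$S_h=k\sum_{\text{holders}}\mu_v,\qquad S_e=k\sum_{V_e}\lambda_v,\qquad S_+=k\sum_v\lambda_v^+m_v,$$
$$\Lambda=\sum_v\ell_vm_v,\qquad \Theta=k\Lambda+\Omega.$$
The next two measure what the algorithm gains relative to $z$:
$$P=k\sum_{V_b}\lambda_vm_v+\sigma k\sum_{V_s}\lambda_v+k\sum_v\lambda_va_v,$$
$$Z=P+c(Y\setminus C)+p(B)+j\cdot q+\sigma.$$
We will show that all losses together are a small fraction of $Z$. We often use $k\ge\xi^{-2}$ and $k\varepsilon\,m(V)=\sigma$.

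### 6.1. Degrees and protections

**Lemma 6.1.** *The doubling rule for $\nu$ stops, and $\Theta=O(P/\sigma+S_h+S_e+\Omega+\sigma)$.*

*Proof.* At the latest doubling of $\nu_v$, at least $km_v/100$ edges $uv\in Y$ had $\min(\ell_u,\ell_v)/\xi\ge\nu_v/2$. Each of them has since been dropped with at least this penalty, or is still in $Y$. By (2), at every moment,
$$k\sum_v\nu_vm_v=O(\Omega+\Lambda/\xi+\sigma).$$
A vertex bids at most once at each level, so $\ell_v\le\lambda_v+\nu_v+2\mu_v^*+\varepsilon$. Since $\Lambda/\xi\le\xi k\Lambda$, we get
$$k\Lambda=O\Big(k\sum_v(\lambda_v+\mu_v^*)m_v+\Omega+\sigma\Big).$$
This bounds $\nu$ in terms of the other data, and gives the claim. ∎

Put $r_v=1.07\,km_v$ on $V_b$, $r_v=s-3$ on $V_s$, $r_v=K$ on $V_e$, and $r_v=t-3$ on $V_t\setminus V_e$.

**Lemma 6.2.** $\sum_v\lambda_v(r_v-d_v)_+=O(\xi\Theta)$.

*Proof.* After its latest raise, $v$ loses an edge only when a neighbour drops it, by Lemma 5.2(a). The penalty is at least $\lambda_v/\xi$, so these losses contribute at most $\xi\Omega$. This deals with $V_e$, since $d_v>K$ at an eviction. It also deals with the vertices that still have their initial toll.

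For any other vertex, consider the repair containing its latest raise. Lemma 5.2(b) bounds its counted degree from below. Its true degree is smaller by the number of edges that neighbours drop in this repair. In what follows, $\ell$ and $\nu$ denote the values before that repair.

For an $s$-raise or $t$-raise, the new toll is at most $2\ell_v$. These edges therefore contribute at most $2\xi\Omega$.

For a $b$-raise, at most $km_v/50$ edges were exceptional at $v$. Indeed, since $\nu$ was last updated there has been at most one key exchange or one bid. An exchange adds at most one edge. A bid affects only the edges joining $v$ to the bidder, and by (1) there are at most $5m_v$ of them. The value of $r_v$ allows for the loss of all exceptional edges.

If $u$ drops a nonexceptional edge $e=uv$, then $w''(e_u)\ge w''(e_v)$. Hence $\Delta_v\le\Delta_u+\ell_u/\xi\le\Delta_u+\nu_v$, and the new toll of $v$ is at most $\ell_v+\min(\Delta_u,\Delta_v)$. Over all repairs, the first terms sum to at most $\xi\Omega$. By (2), the second terms sum to at most $2\Lambda$. ∎

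### 6.2. Evictions

**Lemma 6.3.** *The price doublings, with their key exchanges, increase $\Psi$ by $O(S_++\pi\cdot\bar a)$ in total.*

*Proof.* An entering edge has $w=f$, so such a step changes $\Psi$ and $\varphi(w)$ by the same amount. This amount is the measure of the values $\theta$, between the old and new price, for which the key is not spanned by the other elements of $L_\theta$.

Compare with $w^\circ=(c+\lambda^0+\lambda^+,\,p/2)$. Here $\lambda^+$ is fixed at its present value, while $p$ follows the auction. Suppose that the key forms a circuit with other elements of $w^\circ$-weight at most $\theta/2$. Let $\theta'$ be their largest $w$-weight at the time of the doubling. We claim that $\theta'\le\theta$.

This is clear if $\theta'$ is attained by a token. Suppose it is attained by an edge. The toll of each end is at most its value of $\lambda^+$ or, by (6) and (T), at most $\theta'/(\kappa k)\le\theta'/4$. Hence $\theta'\le\theta/2+\theta'/2$, which proves the claim.

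Thus each increase of $\varphi(w)$ is at most twice the corresponding increase of $\varphi(w^\circ)$. The initial value of $\varphi(w^\circ)$ is at least the value in (3). Its final value is at most
$$w^\circ(z')\le\gamma+(\lambda^0+\lambda^+)\cdot b+A(\Pi+\pi/2)\cdot\bar a.$$
The total is therefore at most $2\lambda^+\cdot b+A\,\pi\cdot\bar a$. ∎

The next lemma is the central estimate. An evicted vertex ends with about $\sigma k$ edges above $t$, while each of its $t$-raises can be compared with a point where this excess is only $0.6\sigma k$. The difference limits the evictions.

**Lemma 6.4.** $\sigma S_e+\Omega=O(\pi\cdot\bar a+P/\sigma^3+\sigma S_h+\xi\Theta)$.

*Proof.* We first bound $S_+$. A $b$-raise of a holder exhausts its allowance, since $b_v\ge K-3>t$. So a vertex of $V_t$ has made no $b$-raise or $s$-raise since its latest bid. By test (i),
$$\lambda_v^+\le\sigma^2\mu_v^*\qquad\text{if }v\in V_t\text{ and }a_v<\sigma^3.\tag{10}$$
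All other vertices contribute $O(P/\sigma^3)$ to $S_+$. Hence
$$S_+=O\big(P/\sigma^3+\sigma^2(S_h+S_e)\big).\tag{11}$$

We apply Lemma 5.2(c) to every repair. We take $\zeta=B$, except in the first repair after a bid by a vertex $v$ with $a_v<\sigma^4$.

In that case $v$ has passed all three tests. Test (i) and the doubling of levels give $\lambda_v\le\mu_v/2$, so $d_v\le s+3$. Let $W=(d_v-t)_+\le1.1\sigma k+4$ and $x=\mu_v/100$.

Take a minimum base $B'$ for $w+x\mathbf 1_{E(v)}$. We may assume $B'\cap E(v)\subseteq Y$, because every other edge at $v$ is still spanned by elements of $B$ that are no heavier. Since $R_v(x)<1.8kx$, the base $B'$ has fewer than $1.8k$ edges at $v$. Fewer than $0.03k$ edges are exceptional at $v$. So $B\setminus B'$ contains a set $T$ of $W$ nonexceptional edges at $v$.

Choose $T'$ by (F3). It has no edge at $v$, and the minimality of $B'$ gives $w(T')\le w(T)+xW$. Let $v$ drop $T$, and insert $T'$. By test (ii) each penalty is at most $x$, so $w'$ increases by at most $2xW$. Let $\zeta$ be the **midpoint** of $B$ and this base of $M'$. Then
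$$w'(\zeta)-w'(B)\le xW,\qquad d'_v(\zeta)\le t+W/2,\qquad d'_u(\zeta)\le d_u+W/2\quad(u\ne v).$$

Over all bids of one vertex, the terms $xW$ sum to at most $0.03\sigma k\mu_v^*$. Over all vertices they sum to at most $0.03\sigma S_e+O(\sigma S_h+S_+)$.

Next consider the terms $\Delta_ud'_u(\zeta)$. We always have $d'_u(\zeta)=O(km_u)$. So the raises up to the latest $b$-raise or $s$-raise of each vertex contribute $O(S_+)$.

The remaining raises are $t$-raises of vertices of $V_t$. A holder with positive allowance starts every repair with $d_u\le t+4$, except the first repair after its own bid. Thus these raises have $d'_u(\zeta)\le t+0.6\sigma k$, with one exception. A bidder with $a_u\ge\sigma^4$ has only the bound $s+3$ in its first repair. The additional contribution is $O(\sigma k\lambda_u)$ for each such vertex, and $O(P/\sigma^3)$ in total.

The initial base was minimum for the initial weights. So the total increase of $\Psi$ is at least $(\lambda-\lambda^1)\cdot d$, which is at least $\sum_{V_t}\lambda_vd_v-O(S_+)$. Together with Lemma 6.3, this gives
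$$\sum_{V_t}\lambda_v\,(d_v-t-0.6\sigma k)+\Omega\le0.03\sigma S_e+O(\pi\cdot\bar a+S_++\sigma S_h+P/\sigma^3).$$
By Lemma 6.2, the sum on the left is at least $0.39\sigma S_e-O(\sigma S_h+\xi\Theta)$. Substitute (11) and absorb the term $O(\sigma^2S_e)$. ∎

### 6.3. Prices

**Lemma 6.5.** *We have $\kappa S_h\le\pi(C)\le3Z$ and $\Pi\cdot\bar a\le\pi\cdot\bar a+3Z/A$.*

*Proof.* The keys of the holders lie in $C$, which gives the first inequality.

An edge $e\in Y\setminus C$ is spanned by elements that are no heavier for $(w_E,\pi)$. By (T) and (6), each end of $e$ outside $V_b$ has toll at most $w(e)/4$. The ends in $V_b$ contribute at most $\sum_{V_b}\lambda_v(b_v+3)\le1.2P$ in total. Hence $w(Y\setminus C)\le2c(Y\setminus C)+3P$, and
$$0\le\varphi(w_E,p)-\varphi(w_E,\pi)=w(Y\setminus C)+p(B)-\pi(C)\le3Z-\pi(C).$$

By supermodularity, the same difference is at least $\varphi(c+\lambda^1,p)-\varphi(c+\lambda^1,\pi)$. Bound the first term from below by (4), and the second from above by the weight of $z'$. The result is at least $A(\Pi-\pi)\cdot\bar a$. ∎

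**Lemma 6.6.** $\pi\cdot\bar a=O\big(\kappa(Z+\sigma^4\Theta)\big)$.

*Proof.* We group the critical vertices by their latest failure, which took place at level $\mu_v/2$. Those that never failed contribute $O(\kappa\sigma)$.

*Eviction.* Here $\pi_v\le2\kappa k\lambda_v$. These vertices contribute $O(\kappa(P+\xi\Theta))$.

*Type (i).* Here $\bar a_v\le2\sigma^3$. The present holders contribute at most $2\sigma^3\pi(C)\le6\sigma^3Z$. Any other such vertex was outside $V_t$ when it failed, by (10), and has made only $b$-raises since. So it lies in $V_b\cup V_s$ and has $\lambda_v\ge\sigma^2\mu_v/2$. Then $\pi_v\bar a_v\le4\kappa\sigma k\lambda_v$, and these terms sum to at most $4\kappa P$.

*Type (ii).* Here $\bar a_v\le2\sigma^4$ and $\mu_v\le200\nu_v$. The contribution is $O(\kappa\sigma^4\Theta)$.

*Type (iii).* Let $\eta_v\ge0$ be the amount by which $R_v(x_v)$ has fallen since the failure. Then $0.7kx_v\le j_v+\eta_v$. Since $\bar a_v\le2\min(q_v,\sigma^4)$, the contribution is $O(\kappa(j\cdot q+\sigma^4\sum_v\eta_v))$.

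It remains to show that $\sum_v\eta_v=O(\Theta)$. By (F1), raising weights outside $E(v)$ does not decrease $R_v$. Raising weights in $E(v)$ decreases $R_v$ by at most the increase of $\varphi(w)$, hence by at most the increase on $Y\cap E(v)$. In a repair, the weight of an old edge $uu'\in Y$ grows by at most $\Delta_u+\Delta_{u'}$, plus the penalty if it is dropped. Since $d_u=O(km_u)$ throughout, these increases sum to $O(k\Lambda+\Omega)$. ∎

### 6.4. Proof of Theorem 3.4

**Cost.** Lemmas 6.1, 6.4 and 6.5 give
$$\Theta=O\big(\pi\cdot\bar a/\sigma+Z/\sigma^4+\sigma^4\Theta\big).$$
So $\sigma^4\Theta=O(Z+\sigma^3\pi\cdot\bar a)$. With Lemma 6.6, we obtain
$$\pi\cdot\bar a=O(\kappa Z),\qquad \xi\Theta=O(\sigma Z).\tag{12}$$

Suppose that $z$ satisfies (7), so that (8) holds. By (5) and (2),
$$w_E\cdot y\le c\cdot y+k\,\lambda\cdot m,\qquad w(Y)\ge c(Y)+\lambda\cdot d-O(\xi\Theta).$$

A critical vertex has $m_v\le2-a_v+2\xi$. Hence $r_v-km_v$ is at least

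* $0.07km_v$ on $V_b$,
* $k(a_v+\sigma/20)$ on $V_s$,
* $k(a_v-4\xi)$ on $V_e$,
* $k(a_v-2\sigma)$ on $V_t\setminus V_e$.

By Lemma 6.2,
$$\lambda\cdot(d-km)\ge P/30-2\sigma S_h-O(\xi\Theta).$$

Substitute these bounds in (8), and write $c(Y)=c(C\cap E)+c(Y\setminus C)$. We get
$$c(C\cap E)+\frac{Z-\sigma}{30}\le c\cdot y+(2\Pi+\pi)\cdot\bar a+2\sigma S_h+O(\xi\Theta).$$
By Lemma 6.5 and (12), the right side is at most $c\cdot y+(6/A+O(\kappa+\sigma/\kappa))Z$. With our choice of constants, the coefficient of $Z$ is at most $1/60$. Therefore
$$c(C\cap E)+Z/60\le c\cdot y+\sigma.\tag{13}$$
In particular, a trail returned in step 2 costs less than $c\cdot y+1$.

**Running time.** Inequality (13) holds in every round that passes step 1. With Lemma 6.5, it shows that the chosen vertex has $\kappa k\mu_v\le3Z\le180(c\cdot y+1)$. A vertex is chosen at most twice at each level, so the number of rounds is polynomial.

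A settling is prolonged only if some vertex has just used a full allowance $\ell_v<\mu_v$. This doubles $\ell_v$, which starts at $\varepsilon$ or more. So the number of repairs is polynomial as well.

All the linear programs are solved by the ellipsoid method. In a repair, the constraint matrix has entries $0,\pm1$, and we take a basic dual solution. Each repair then increases the length of the numbers, written over a common denominator, by a polynomial additive amount. The proof of Lemma 6.1 now bounds the number of doublings of $\nu$ by a polynomial. The thresholds, the values $R_v$ and the base $C$ are computed by the greedy algorithm. ∎

## 7. Conclusion and future works

In loopless multigraphs with arbitrary integer costs, the cost of the cheapest $k$-trail can be reached with degree $(2-\delta)k$. This applies to spanning hierarchies with or without link capacities, and it gives the bound conjectured by Molnár, Newman and Sebő for all sufficiently large $k$. Proposition 3.3 shows that the natural relaxation is too weak for this purpose, and the inequalities (7) supply what it lacks.

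Two questions remain. Our method says nothing new for small $k$, so the bound $2k-2$ is still open there, starting with $k=3$. It would also be interesting to determine the largest $\delta$ that can be achieved as $k$ grows.
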